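\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\title{A Short Proof of a Corrected Synchronization Criterion
for Time-Varying Complex Dynamical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}
\maketitle

\begin{center}
\begin{minipage}{13.5cm}
{\it Abstract:} {\bf L\"u and Chen stated a necessary and sufficient
condition for exponential synchronization of a time-varying network
about a stable node trajectory. They assume a bounded Lipschitz Jacobian
and a real eigenvector matrix $\Phi(t)$ for which
$(\frac{d}{dt}\Phi^{-1})\Phi$ is diagonal. We show that their statement
is false as printed, because its test depends on how the eigenvectors
are scaled. Under the same hypotheses, we prove the correct necessary and
sufficient condition, using only a constant change of basis and one
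Gronwall estimate. The printed criterion follows whenever the lengths of
the eigenvectors vary uniformly subexponentially, and in particular for
unit eigenvectors.}
\end{minipage}
\end{center}

\section*{\centering I. INTRODUCTION}

A network of identical dynamical systems is synchronized when all its
nodes follow one trajectory. The usual way to test the stability of this
motion is to linearize the network and to split the result along the
eigenvectors of the coupling matrix. For constant coupling, this is the
master stability method of Pecora and Carroll [1]. Chen [2] stressed that
stability of a prescribed trajectory also requires stability of the mode
with eigenvalue zero.

L\"u and Chen [3] allowed the coupling to depend on time. Their main
result, Theorem 3 of [3], reduces a network of $N$ nodes to $N-1$ linear
systems, which contain the eigenvalues $\lambda_k(t)$ and certain
functions $\beta_k(t)$ of the eigenvectors. Their argument uses the
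Gerschgorin and Perron--Frobenius theorems, a time-dependent change of
variables, and a linearization theorem based on converse Lyapunov
functions [4]. Later, Boccaletti {\it et al.} [5] applied the master
stability method to commuting coupling matrices, which is the earlier
setting closest to our proof. Zhao, Hill and Liu [6] constructed Lyapunov
functions for switching among simultaneously triangularizable matrices.
Del Genio {\it et al.} [7] derived variational equations for rotating
eigenvectors, in which the modes are in general coupled.

Theorem 3 of [3] cannot be proved as printed: both of its implications
can fail under its stated hypotheses. In this paper, we therefore prove
the correct equivalence, with no additional hypothesis, and deduce the
printed one under a normalization of the eigenvectors. The proof rests on
two facts. First, the hypothesis of [3] on the eigenvectors forces their
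directions to be constant, so a fixed basis decouples the linearized
network. Second, a single estimate on a time interval of fixed length
transfers stability in both directions between a system and its
linearization. No Lyapunov function or spectral theory of graphs is
needed, and nothing is quoted beyond basic existence theory and
Gronwall's inequality.

Splitting in a common eigenbasis is known [1,5], and so is the
linearization principle [4]. Iterating a contraction over a fixed time
is a standard device in the theory of Bohl exponents [8]. Our
contribution is the reduction of the hypothesis of [3] to a fixed basis,
the resulting short proof, and the correction.

Section II describes the model and proves the linearization lemma.
Section III proves the criterion, compares it with the printed one, and
gives examples. Section IV concludes. All references to [3] are to its
arXiv version.

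\section*{\centering II. THE NETWORK MODEL AND PRELIMINARIES}

\subsection*{A. The Time-Varying Network}

For $t\ge0$ and $N\ge2$, consider
\begin{equation}\label{net}
 \dot x_i=f(x_i)+\sum_{j=1}^N c_{ij}(t)A(t)x_j,
 \qquad x_i\in\mathbb R^n,\quad i=1,\dots,N.
\end{equation}
The real matrices $A(t)$ and $C(t)=(c_{ij}(t))$ are piecewise continuous,
and $C(t)\one=0$, where $\one=(1,\dots,1)^T$. Let $s(t)$, $t\ge0$, solve
$\dot x=f(x)$, where $f$ is continuously differentiable on a tube of
fixed radius around $s$. Then $S(t)=\one\otimes s(t)$ is a synchronous
solution of (\ref{net}). The errors $\eta_i=x_i-s$ satisfy
\begin{equation}\label{err}
 \dot\eta=F(t,\eta):=\bigl(f(s+\eta_i)-f(s)\bigr)_{i=1}^N
 +(C(t)\otimes A(t))\eta .
\end{equation}
We write $D$ for the Jacobian in the state variable, and put
\[
 J(t)=Df(s(t)),\qquad
 L(t)=DF(t,0)=I_N\otimes J(t)+C(t)\otimes A(t).
\]
Vector norms are Euclidean, and matrix norms are the induced ones.

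\subsection*{B. Mathematical Preliminaries}

\noindent{\bf Definition 1:} A system $\dot z=G(t,z)$ with $G(t,0)=0$ is
{\it exponentially stable with rate} $a>0$ if there are $K,\delta>0$ such
that, for every $\tau\ge0$, each solution with $|z(\tau)|<\delta$ exists
for all $t\ge\tau$ and satisfies
\[
 |z(t)|\le Ke^{-a(t-\tau)}|z(\tau)|.
\]
The solutions $s$ and $S$ are called exponentially stable when their
error systems are.
\medskip

This notion is uniform in the initial time. It is the notion of [4], on
which the argument of [3] relies.
\medskip

\noindent{\bf Definition 2:} Let $G(t,z)$ be piecewise continuous in $t$
and continuously differentiable in $z$ for $|z|<r$, with $G(t,0)=0$. We
call $G$ {\it regular} if $\|DG\|\le M$ for some constant $M$ and
\[
 \omega(\rho):=\sup_{t\ge0,\ |z|\le\rho}\|DG(t,z)-DG(t,0)\|
 \longrightarrow0\quad\text{as }\rho\to0.
\]

A Jacobian that is bounded and Lipschitz uniformly in $t$ gives a regular
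field. For such fields, the equivalence in the next lemma is
[4, Theorem 4.15]. We prove both directions at once.
\medskip

\noindent{\bf Lemma 1:} Let $G$ be regular. If either of the systems
\[
 \dot x=G(t,x),\qquad \dot y=DG(t,0)y
\]
is exponentially stable with rate $a$, then both are exponentially stable
with every rate $b\in(0,a)$.
\medskip

\noindent{\bf Proof.} Let $K$ be the constant of the stable system. Fix
$T>0$ with $Ke^{-aT}<e^{-bT}$, and put $E=e^{MT}$. Start both systems at
time $\tau$ from a point $\xi$ with $E|\xi|<r$. Both fields have norm at
most $M|z|$ at $z$. Hence both solutions exist on $[\tau,\tau+T]$ and
have norm at most $E|\xi|$ there. On this interval,
\[
 |\dot x-\dot y|\le M|x-y|+\omega(E|\xi|)\,E|\xi|,
\]
so Gronwall's inequality gives
$|x(\tau+T)-y(\tau+T)|\le TE^2\omega(E|\xi|)\,|\xi|$.
Consequently there is $\delta>0$, independent of $\tau$, such that for
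$|\xi|<\delta$ each of the two solutions $z=x,y$ satisfies
\[
 |z(\tau+T)|\le\bigl(Ke^{-aT}+TE^2\omega(E|\xi|)\bigr)|\xi|
 \le e^{-bT}|\xi|.
\]
The endpoint is again in the ball of radius $\delta$, so this estimate
can be iterated for each system separately. For
$mT\le t-\tau<(m+1)T$, it yields
$|z(t)|\le Ee^{-bmT}|\xi|\le Ee^{bT}e^{-b(t-\tau)}|\xi|$.
\hfill$\square$

\section*{\centering III. NETWORK SYNCHRONIZATION CRITERIA}

\subsection*{A. The Corrected Criterion}

\noindent{\bf Assumption 1:}
\begin{itemize}
\item[(i)] The field $F$ in (\ref{err}) is regular.
\item[(ii)] There is a real nonsingular matrix $\Phi(t)$, continuous and
piecewise continuously differentiable, such that
\[
 \Phi^{-1}C^T\Phi=\diag(\lambda_1,\dots,\lambda_N),\qquad
 \Bigl(\frac{d}{dt}\Phi^{-1}\Bigr)\Phi=\diag(\beta_1,\dots,\beta_N).
\]
\item[(iii)] For some $t_0\ge0$, we have $\lambda_1(t)=0$ for all $t>t_0$.
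\end{itemize}

All three conditions are part of the setting of [3, Theorem 3]. That
theorem also assumes that $s$ is exponentially stable, that the Jacobian
is Lipschitz, that $C(t)$ is irreducible, and that each eigenvalue
eventually vanishes either always or never. We will not need the last
three of these.
\medskip

\noindent{\bf Theorem 1:} Under Assumption 1, the synchronous solution
$S$ of (\ref{net}) is exponentially stable if and only if $s$ is
exponentially stable for $\dot x=f(x)$ and the systems
\begin{equation}\label{mode}
 \dot w=[J(t)+\lambda_k(t)A(t)]w
\end{equation}
are exponentially stable for $k=2,\dots,N$.
\medskip

\noindent{\bf Proof.} Let $u_k^T$ be the $k$th row of $\Phi^{-1}(0)$. The
equation $\frac{d}{dt}\Phi^{-1}=\diag(\beta_k)\Phi^{-1}$ integrates to
\begin{equation}\label{phi}
 \Phi^{-1}(t)=\diag\bigl(e^{\int_0^t\beta_k}\bigr)\,\Phi^{-1}(0).
\end{equation}
The $k$th row of $\Phi^{-1}C^T=\diag(\lambda_k)\Phi^{-1}$ therefore says
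that $C(t)u_k=\lambda_k(t)u_k$ for all $t$. It follows that
\begin{equation}\label{split}
 L(t)(u_k\otimes w)=u_k\otimes[J(t)+\lambda_k(t)A(t)]w .
\end{equation}
Thus the constant isomorphism $(w_1,\dots,w_N)\mapsto\sum_k u_k\otimes w_k$
identifies $\dot y=L(t)y$ with the $N$ uncoupled systems (\ref{mode}),
$k=1,\dots,N$. By Lemma 1, $S$ is exponentially stable if and only if all
$N$ of them are.

It remains to identify the system with $k=1$. It agrees with
$\dot w=J(t)w$ for $t>t_0$. Both have bounded coefficients, so their
difference on $[0,t_0]$ affects only the constant $K$ in Definition 1.
Moreover, $\dot w=J(t)w$ is the linearization of the node error field
$G(t,z)=f(s(t)+z)-f(s(t))$. This field inherits regularity from $F$,
because $F(t,\one\otimes z)=\one\otimes G(t,z)$. By Lemma 1, the system
with $k=1$ is exponentially stable if and only if $s$ is.
\hfill$\square$
\medskip

\noindent{\bf Remarks:} The proof preserves decay rates. If $s$ and the
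systems (\ref{mode}) have rate $a$, then $S$ has every rate in $(0,a)$,
and conversely. Also, condition (iii) is only a choice of labels. Indeed,
if $\one=\sum_k\alpha_ku_k$, then $C(t)\one=0$ gives
$\alpha_k\lambda_k(t)\equiv0$ for every $k$, and some $\alpha_k$ is nonzero.

\subsection*{B. The Criterion of L\"u and Chen}

For exponentially stable $s$, Theorem 3 of [3] asserts that $S$ is
exponentially stable if and only if the systems
\begin{equation}\label{printed}
 \dot v=[J(t)+\lambda_k(t)A(t)-\beta_k(t)I_n]v,\qquad k=2,\dots,N,
\end{equation}
are exponentially stable. We call this the {\it printed equivalence}.
Let $Z_k(t,\tau)$ be the transition matrix of (\ref{printed}), and let
$\phi_k(t)$ be the $k$th column of $\Phi(t)$. By (\ref{phi}),
\begin{equation}\label{len}
 \phi_k(t)=e^{-\int_0^t\beta_k}\phi_k(0),\qquad
 \int_\tau^t\beta_k=\log\frac{|\phi_k(\tau)|}{|\phi_k(t)|}.
\end{equation}
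So $\beta_k$ records only the change in length of an eigenvector.
\medskip

\noindent{\bf Theorem 2:} Let Assumption 1 hold, and let $s$ be
exponentially stable. Then $S$ is exponentially stable if and only if
there are $K,a>0$ such that
\begin{equation}\label{weight}
 \|Z_k(t,\tau)\|\le Ke^{-a(t-\tau)}\frac{|\phi_k(t)|}{|\phi_k(\tau)|},
 \qquad t\ge\tau\ge0,\quad k=2,\dots,N.
\end{equation}
In particular, the printed equivalence holds if for every
$\varepsilon>0$ there is $c_\varepsilon$ such that
\begin{equation}\label{sub}
 \Bigl|\int_\tau^t\beta_k\Bigr|\le c_\varepsilon+\varepsilon(t-\tau),
 \qquad t\ge\tau\ge0,\quad k=2,\dots,N.
\end{equation}

\noindent{\bf Proof.} The transition matrix of (\ref{mode}) is
$e^{\int_\tau^t\beta_k}Z_k(t,\tau)$, as differentiation shows. The first
assertion now follows from Theorem 1 and (\ref{len}). Under (\ref{sub}),
multiplying by $e^{\pm\int_\tau^t\beta_k}$ lowers a decay rate by at most
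$\varepsilon$. This gives the second assertion.
\hfill$\square$
\medskip

By (\ref{len}), condition (\ref{sub}) holds whenever $\Phi$ and
$\Phi^{-1}$ are bounded. It can always be arranged by dividing each
column of $\Phi$ by its length, which preserves Assumption 1. Hence it
excludes no network, only certain scalings of the eigenvectors. The next
result shows that such a condition is unavoidable.
\medskip

\noindent{\bf Theorem 3:}
\begin{itemize}
\item[(i)] For every network satisfying Assumption 1, one admissible
choice of $\Phi$ makes all the systems (\ref{printed}) exponentially
stable, and another makes them all unstable. Thus the printed equivalence
fails for one of these choices.
\item[(ii)] Let $\beta_2,\dots,\beta_N$ be bounded continuous functions
that violate (\ref{sub}). Then the printed equivalence fails for some
linear network that satisfies Assumption 1 with these $\beta_k$, has
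exponentially stable nodes, and has $c_{ij}=c_{ji}>0$ for $i\ne j$.
\end{itemize}

\noindent{\bf Proof.} (i) By (\ref{phi}), the matrix
$\Phi(0)\diag(1,e^{-ct},\dots,e^{-ct})$ is admissible for every real $c$,
and it has $\beta_k=c$ for $k\ge2$. By (\ref{split}),
$\|J+\lambda_kA\|\le M$, where $M$ bounds $\|DF\|$. For $c=M+1$, the
solutions of (\ref{printed}) satisfy $\frac{d}{dt}|v|^2\le-2|v|^2$. For
$c=-M-1$, they satisfy $\frac{d}{dt}|v|^2\ge2|v|^2$.

(ii) There are an index $k$, a number $\varepsilon>0$ and a sign
$\theta=\pm1$ for which $\theta\int_\tau^t\beta_k-\varepsilon(t-\tau)$ is
unbounded above on $t\ge\tau\ge0$. For $j\ge2$, put $p_j=-\varepsilon$ if
$\theta=-1$, and $p_j=\beta_j-\varepsilon$ if $\theta=1$. Choose
$\kappa>N\sup_{j,t}|p_j(t)|$ and an orthonormal basis
$u_1=\one/\sqrt N,u_2,\dots,u_N$. Take $n=1$, $s=0$, $\beta_1=0$, and
\[
 f(x)=-\kappa x,\quad A=-1,\quad
 C=-\sum_{j\ge2}(\kappa+p_j)u_ju_j^T,\quad
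 \phi_j=e^{-\int_0^t\beta_j}u_j .
\]
Assumption 1 holds, and the off-diagonal entries of $C$ are at least
$\kappa/N-\max_j|p_j|>0$. Systems (\ref{mode}) and (\ref{printed}) become
$\dot w=p_jw$ and $\dot v=(p_j-\beta_j)v$. In one of these two families,
every coefficient equals $-\varepsilon$. In the other, the $k$th
transition function is
$\exp(\theta\int_\tau^t\beta_k-\varepsilon(t-\tau))$, which is unbounded.
Theorem 1 completes the argument.
\hfill$\square$
\medskip

\noindent{\bf Remarks:} The gap in [3] is the step that treats
exponential decay as unaffected by the change of variables $\Phi(t)$.
That paper also informally excludes oscillators that become unstable at
larger coupling. The networks in part (ii) need not obey this
restriction, so the sharpness of (\ref{sub}) is relative to
Assumption 1. However, the restriction cannot rescue the printed
equivalence, since part (i) applies to every network in question.

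\subsection*{C. Examples}

In the first two examples, $N=2$, $s=0$, and
\[
 C=\frac12\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad
 \Phi(t)=\begin{pmatrix}1&e^{-ct}\\1&-e^{-ct}\end{pmatrix},
\]
so that $(\lambda_1,\lambda_2)=(0,-1)$ and $(\beta_1,\beta_2)=(0,c)$. All
the differential equations in these two examples have constant
coefficients, so uniformity in the initial time plays no role.
\medskip

\noindent{\it Failure of necessity.} Take $n=1$, $f(x)=-x$, $A=1$ and
$c=-3$. Then $x_1+x_2$ decays like $e^{-t}$ and $x_1-x_2$ like $e^{-2t}$,
and stronger coupling only speeds up the latter decay. Yet
(\ref{printed}) is the unstable equation $\dot v=v$.
\medskip

\noindent{\it Failure of sufficiency.} Take $n=2$, $f(x)=Jx$, $c=2$, and
\[
 J=\begin{pmatrix}-1&3\\0&-1\end{pmatrix},\qquad
 A=\begin{pmatrix}1&0\\-3&1\end{pmatrix}.
\]
The node is exponentially stable. The difference $x_1-x_2$ is governed by
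$J-A$, whose eigenvalues are $1$ and $-5$, so the network is unstable.
Yet the matrix $J-A-2I_2$ of (\ref{printed}) has eigenvalues $-1$ and $-7$.
\medskip

\noindent{\it The three-node example of} [3]. Here $J=\diag(-1,-2,-3)$,
the matrix $A(t)$ is diagonal with positive entries, and the eigenvalues
of $C(t)$ are $0$, $-\tanh t$ and $-\arctan t$. The corresponding
eigenvectors $(1,1,1)^T$, $(1,2,3)^T$ and $(e,e^2,1)^T$ are indeed
constant. The matrix $\Phi$ chosen in [3] has $\beta_2=-1$ and so
violates (\ref{sub}), but Theorem 1 still applies. Each matrix
$J+\lambda_kA$ is diagonal with entries at most $-1$. Hence $S=0$ is
exponentially stable, and the conclusion drawn in [3] for this example is
correct.

\section*{\centering IV. CONCLUSIONS}

Under the hypotheses of L\"u and Chen, the coupling matrices have a
constant eigenbasis. This fact and one Gronwall estimate give a necessary
and sufficient condition for exponential stability of the synchronous
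solution. The condition involves the node dynamics, the inner-coupling
matrix and the eigenvalues, but not the eigenvectors. It agrees with the
printed criterion under the normalization (\ref{sub}), while the printed
criterion is false in general. Networks whose coupling matrices have no
common eigenbasis, such as those of [7], lie outside the hypotheses of
both [3] and this paper.

\section*{\centering REFERENCES}

\noindent [1] L. M. Pecora and T. L. Carroll, ``Master stability
functions for synchronized coupled systems,'' {\it Phys. Rev. Lett.},
vol. 80, pp. 2109--2112, 1998.

\noindent [2] T. Chen, ``On synchronization: Comments on the paper
`Synchronization in scale-free dynamical networks: robustness and
fragility','' arXiv:1306.4742, 2013.

\noindent [3] J. L\"u and G. Chen, ``A time-varying complex dynamical
network model and its controlled synchronization criteria,'' {\it IEEE
Trans. Automat. Control}, vol. 50, no. 6, pp. 841--846, 2005;
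arXiv:nlin/0411022.

\noindent [4] H. K. Khalil, {\it Nonlinear Systems}, 3rd ed. Upper Saddle
River, NJ: Prentice Hall, 2002.

\noindent [5] S. Boccaletti, D.-U. Hwang, M. Chavez, A. Amann, J. Kurths,
and L. M. Pecora, ``Synchronization in dynamical networks: Evolution
along commutative graphs,'' {\it Phys. Rev. E}, vol. 74, 016102, 2006.

\noindent [6] J. Zhao, D. J. Hill, and T. Liu, ``Synchronization of
complex dynamical networks with switching topology: A switched system
point of view,'' {\it Automatica}, vol. 45, pp. 2502--2511, 2009.

\noindent [7] C. I. del Genio, M. Romance, R. Criado, and S. Boccaletti,
``Synchronization in dynamical networks with unconstrained structure
switching,'' arXiv:1505.00188, 2015.

\noindent [8] Ju. L. Daleckii and M. G. Krein, {\it Stability of
Solutions of Differential Equations in Banach Space}. Providence, RI:
American Mathematical Society, 1974.

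\end{document}
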